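# MULTIVARIATE LOCAL POLYNOMIAL REGRESSION FOR TIME SERIES: THE CRITICAL MIXING EXPONENT AND A LAW OF THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators of a $d$-variate regression function and its derivatives are studied for stationary processes with strong mixing coefficients $O(k^{-c})$. The response has a moment of order $\sigma>2$, the bandwidth satisfies $h^d=n^{-\theta+o(1)}$ with $0<\theta<1-2/\sigma$, and the kernel, smoothness and conditional density assumptions are those of Masry (1996), slightly weakened. The uniform almost sure rate known for independent data is shown to hold when
$$c>c^*=\max\Big\{2,\ \frac{\sigma}{\sigma-2},\ \frac{2\sigma-1}{(\sigma-1)(1-\theta)}-1\Big\},$$
and to fail for some processes when $c<c^*$. For $\theta/(1-\theta)<c<c^*$ the worst-case exponent of the stochastic error is determined. For $c>c^*$, a continuous positive conditional variance and a compact set with interior points, the exact limiting constant is obtained.

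**Keywords.** Local polynomial fitting; strong mixing; uniform strong consistency; critical exponent; law of the logarithm.

## 1. INTRODUCTION

Consider a strictly stationary process $\{Y_i,X_i\}_{i\in\mathbb Z}$ with real components, and a measurable function $\psi$. Put $\mathbf X_i=(X_{i+1},\dots,X_{i+d})$ and $\xi_i=\psi(Y_{i+d})$. We wish to estimate
$$m(x)=E\{\xi_0\mid \mathbf X_0=x\}$$
and its derivatives, uniformly on a compact set $D\subset R^d$.

Masry (1996, Theorem 6) proved that local polynomial fitting of degree $p$ with bandwidth $h$ has the uniform almost sure error
$$O\Big\{\Big(\frac{\ln n}{nh^d}\Big)^{1/2}+h^{p+1}\Big\},\tag{1.1}$$
which yields the optimal rate of Stone (1982). He assumed $E|\xi_0|^\sigma<\infty$, bounded conditional densities of one or two regressors given the corresponding responses, and strong mixing. For mixing coefficients $O(k^{-c})$ and $h^d\sim(\ln n/n)^\theta$, $0<\theta<1-2/\sigma$, his explicit condition (4.11) reads
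$$c>\frac{3+2d+\sigma(7/2+d)(1+\theta)}{\sigma(1-\theta)-2}.\tag{1.2}$$

Related uniform rates under strong mixing are due to Liebscher (1996), Hansen (2008) and Kristensen (2009). Hansen allows unbounded supports and uses a weaker condition on pairs of observations. His mixing exponent, like (1.2), grows with $d$ and becomes infinite as $\sigma(1-\theta)\downarrow2$. Kong *et al.* (2010) treat M-regression under Masry's conditional density assumptions and a stronger mixing condition. Lovas and Tukora (2026) deal with heavy tails by changing to a median-of-means estimator. For independent data, exact constants were found by Stute (1982), Einmahl and Mason (2000) and Blondin (2007); uniformity in the bandwidth was studied by Dony *et al.* (2006) and Varron and Van Keilegom (2011).

A further benchmark is the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2). Its remainder for a deviation $\lambda$ has order $n\lambda^{-\sigma(c+1)/(\sigma+c)}$. Even if the supremum over $x$ cost nothing, this would be polynomially small at $\lambda=(nh^d)^{1/2}$ only for
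$$c>\frac{\sigma(1+\theta)}{\sigma(1-\theta)-2}.\tag{1.3}$$

This paper determines the critical exponent under Masry's moment, density and smoothness assumptions, for $h^d=n^{-\theta+o(1)}$ with $0<\theta<1-2/\sigma$. It is
$$c^*=\max\Big\{2,\ \frac{\sigma}{\sigma-2},\ \frac{2\sigma-1}{(\sigma-1)(1-\theta)}-1\Big\}.\tag{1.4}$$
The rate (1.1) holds for $c>c^*$ (Theorem 2) and can fail for $c<c^*$ (Theorem 4). The same two theorems give the worst-case exponent for $\theta/(1-\theta)<c<c^*$. For $c>c^*$, when the conditional variance is continuous and positive and $D$ has interior points, we replace the order of magnitude by an exact almost sure limit (Theorem 3). We do not decide whether (1.1) holds at $c=c^*$, and we treat only bandwidths of polynomial order.

The exponent $c^*$ depends on the dimension only through $\theta$, and it stays finite as $\sigma(1-\theta)\downarrow2$. For example, take local linear fitting with $d=1$, $\theta=1/5$ and three moments. Then (1.2) requires $c>53$ and (1.3) requires $c>9$, whereas $c^*=3$. The gain over (1.3) comes from the conditional density assumption. Large responses may cluster in time, and regressors may linger in one window, but that assumption makes it rare for both to happen together.

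The estimator is computed from $(\mathbf X_i,\xi_i)$, $1\le i\le n$. In the usual multi-index notation, the coefficients $\hat b_k(x)$ minimize
$$\sum_{i=1}^n\Big\{\xi_i-\sum_{|k|\le p}b_k(\mathbf X_i-x)^k\Big\}^2K\Big(\frac{\mathbf X_i-x}{h}\Big),$$
and $\widehat{D^km}(x)=k!\,\hat b_k(x)$.

Section 2 decomposes the error and lists the conditions. Section 3 proves a maximal inequality for local sums. Section 4 gives rates and exact limits, and Section 5 shows that the exponents cannot be improved.

## 2. DECOMPOSITION OF THE ESTIMATION ERROR

Let $\mu(u)$ be the column of monomials $u^k$, $|k|\le p$. Let $\hat\beta_n$ and $\beta$ have entries $h^{|k|}\hat b_k(x)$ and $h^{|k|}D^km(x)/k!$. With $u_i=(\mathbf X_i-x)/h$ and $\zeta_i=\xi_i-m(\mathbf X_i)$, define
$$S_n=\frac1{nh^d}\sum_{i=1}^n\mu(u_i)\mu(u_i)^TK(u_i),\qquad \tau_n^*=\frac1{nh^d}\sum_{i=1}^n\zeta_i\mu(u_i)K(u_i),$$
$$r_n=\frac1{nh^d}\sum_{i=1}^n\{m(\mathbf X_i)-\beta^T\mu(u_i)\}\mu(u_i)K(u_i).$$
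When $S_n$ is invertible, the normal equations give, as in Masry (1996),
$$\hat\beta_n-\beta=S_n^{-1}\tau_n^*+S_n^{-1}r_n.\tag{2.1}$$

The strong mixing coefficient $\alpha(k)$ is the supremum of $|P[AB]-P[A]P[B]|$ over events $A$ determined by $\{Y_i,X_i\}_{i\le0}$ and $B$ determined by $\{Y_i,X_i\}_{i\ge k}$.

**CONDITION 1.** The kernel $K$ is nonnegative, Lipschitz, compactly supported and not identically zero.

The matrix $M=\int\mu\mu^TK$ is then positive definite. We write $K_j^*$ for the $j$th entry of $M^{-1}\mu K$.

**CONDITION 2.**

(a) $E|\xi_0|^\sigma<\infty$, where $\sigma>2$.

(b) The conditional density of $\mathbf X_0$ given $Y_d$ is bounded.

(c) For some $l_0\ge d$, the conditional density of $(\mathbf X_0,\mathbf X_l)$ given $(Y_d,Y_{d+l})$ is bounded uniformly in $l\ge l_0$. For $1\le l<l_0$, the distinct coordinates of $(\mathbf X_0,\mathbf X_l)$ have a bounded joint density.

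(d) $\alpha(k)=O(k^{-c})$, where $c>0$.

**CONDITION 3.** On a neighbourhood of the compact set $D$, the density $f$ of $\mathbf X_0$ is continuous and positive, and $m$ has Lipschitz derivatives of order $p$.

**CONDITION 4.** The bandwidth ranges over $\mathcal H_n=[n^{-a-\delta_n},n^{-a+\delta_n}]$, where $0\le\delta_n\to0$ and $\theta=ad$ satisfies
$$0<\theta<\min\{1-2/\sigma,\ c/(c+1)\}.$$

**REMARK 1.** Conditions 1, 2(a)–(c) and 3 follow from the hypotheses of Masry's Theorem 6. He imposes the conditional bound in 2(c) at every lag. That fails for prediction, $Y_i=X_{i+r}$, because $Y_d$ is then a coordinate of $\mathbf X_r$. Allowing $l_0$ to be large removes this obstacle. The restriction $\theta<c/(c+1)$ is automatic when $c>c^*$.

The results are expressed through the exponents
$$\kappa_0=\frac{1-\theta}2,\qquad \kappa_1=\frac12-\theta\Big(1-\frac1c\Big)_+,$$
$$\kappa_2=\frac1{c+1}+\frac{c}{\sigma(c+1)}-\frac\theta2,\qquad \kappa_3=\frac1{c+1}+\frac1{2\sigma}\Big(\frac c{c+1}-\theta\Big),$$
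and $\kappa=\max(\kappa_1,\kappa_2,\kappa_3)$. If $c_1,c_2,c_3$ are the three entries in (1.4), then $\kappa_i-\kappa_0$ has the sign of $c_i-c$. Hence $\kappa-\kappa_0$ has the sign of $c^*-c$. Condition 4 says that $\theta>0$ and
$$\kappa_0>1/\sigma,\qquad \kappa_3>1/(c+1).\tag{2.2}$$

Below, $C$ and $\gamma$ are positive constants that may change from line to line. Bounds are asserted for large $n$, uniformly in $h\in\mathcal H_n$. Since $\delta_n\to0$ is arbitrary, $\mathcal H_n$ may be enlarged by factors $n^{o(1)}$ when needed. We put $g=h^d=n^{-\theta+o(1)}$ and $\Xi_i=1+|\xi_i|$. The mixing coefficients of $(\mathbf X_i,Y_{i+d})$ are denoted by $\alpha_l$, so that $\alpha_l\le Cl^{-c}$.

## 3. UNIFORM BOUNDS FOR LOCAL SUMS AND FOR THE MATRIX $S_n$

### 3.1. *Main results*

Fix a constant $A$. Call $\phi(u,y)$ *$h$-local* if
$$|\phi(u,y)|\le A\{1+|\psi(y)|\}\,I\{u\in Q\}$$
for some cube $Q\subset[-A,A]^d$ of side $Ah$. Write
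$$\phi_i=\phi(\mathbf X_i,Y_{i+d}),\qquad \Sigma_k(\phi)=\sum_{i=1}^k(\phi_i-E\phi_i).$$
A family of such functions is *polynomial* if it has a subfamily of size at most $n^A$ that approximates each member to within $n^{-2}\{1+|\psi(y)|\}$.

The first lemma is where the conditional densities enter.

**LEMMA 1.** *Let Conditions 2 and 4 hold. There is a number $b_0$, with $b_0=\kappa$ if $c\le c^*$ and $b_0<\kappa_0$ if $c>c^*$, which has the following property. Let $b>b_0$, $B=n^b$ and $L=\lceil n^{1/(c+1)+\delta}\rceil$, with $\delta>0$ sufficiently small. Then $L\le B$, and:*

(i) *for every $h$-local $\phi$,*
$$n\sum_{l=1}^L|\operatorname{cov}(\phi_0,\phi_l)|\le B^2;$$

(ii) *for every cube $Q$ of side $O(h)$, the sum $\mathcal R=\sum_{i=1}^L\Xi_iI\{\mathbf X_i\in Q\}$ satisfies*
$$\frac n{Lg}E[\mathcal R^2I\{\mathcal R>B\}]\le n^{-\gamma}B^2;$$

(iii) *if $c>c^*$, then for any two $h$-local functions $\phi,\phi'$,*
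$$\sum_{l\ge1}|\operatorname{cov}(\phi_0,\phi'_l)|\le n^{-\gamma}g.$$

The next two lemmas let us take a maximum over polynomially many functions without multiplying the mixing coefficient by their number. Call $\sigma$-algebras $\mathcal G_1,\dots,\mathcal G_J$ *$\alpha$-separated* if, for each $j$, the strong mixing coefficient between $\bigvee_{i\le j}\mathcal G_i$ and $\bigvee_{i>j}\mathcal G_i$ is at most $\alpha$. This property survives deleting members and merging consecutive ones.

**LEMMA 2.** *Let $A_1,\dots,A_{2^r}$, $r\ge1$, be random subsets of a set of $N$ points, measurable with respect to $\alpha$-separated $\sigma$-algebras. If $P[z\in A_j]\le\pi$ for all $z,j$, then*
$$P[A_1\cap\dots\cap A_{2^r}\neq\emptyset]\le2^rN^{1/r}(\pi+10\alpha).$$

**LEMMA 3.** *Let $\mathcal G_1,\dots,\mathcal G_J$ be $\alpha$-separated, with $J\le n$ and $J\alpha\le n^{-\delta}$, $0<\delta\le1$. For $z$ in a set of at most $n^A$ points, let $V_j(z)$ be centered and $\mathcal G_j$-measurable, with $|V_j(z)|\le B$ and $EV_j^2(z)\le w$. For every $\epsilon>0$ there is $C=C(A,\delta,\epsilon)$ such that, with probability at least $1-Cn^{-\delta/2}\ln n$,*
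$$\max_z\max_{k\le J}\Big|\sum_{j\le k}V_j(z)\Big|\le C\{(Jw\ln n)^{1/2}+n^\epsilon B\}.$$

Together these lemmas give the basic inequality.

**THEOREM 1.** *Let Conditions 2 and 4 hold, and let $b>b_0$. If $\Lambda$ is a polynomial family of $h$-local functions with $\operatorname{var}(\phi_0)\le vh^d$, and $n'\le n$, then*
$$P\Big[\sup_{\phi\in\Lambda}\max_{k\le n'}|\Sigma_k(\phi)|>C(vn'h^d\ln n)^{1/2}+n^b\Big]\le n^{-\gamma}$$
*for $n\ge n_0$. The constants $C,\gamma,n_0$ do not depend on $h,v,n'$ or $\Lambda$.*

**COROLLARY 1.** Let Conditions 1–4 hold, let $b>b_0$, and let $H$ be Lipschitz with compact support. Almost surely, uniformly in $x\in D$ and $h\in\mathcal H_n$,
$$\sum_{i=1}^n\zeta_iH(u_i)=O\{(nh^d\ln n)^{1/2}+n^b\},\qquad \frac1{nh^d}\sum_{i=1}^nH(u_i)\to f(x)\int H.\tag{3.1}$$
In particular, $S_n\to f(x)M$ uniformly.

### 3.2. *Proofs*

PROOF OF LEMMA 1. *Covariances.* Let $\phi,\phi'$ have cubes $Q,Q'$. Conditions 2(a) and 2(b) give $E|\phi_0|\le Cg$ and $E|\phi_0|^\sigma\le Cg$. For $1\le l<l_0$, the event $\{\mathbf X_0\in Q,\mathbf X_l\in Q'\}$ confines at least $d+1$ distinct coordinates, so it has probability at most $Cgh$. By Hölder's inequality,
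$$|\operatorname{cov}(\phi_0,\phi_l')|\le Cg^{2/\sigma}(gh)^{1-2/\sigma}+Cg^2\le Cgh^{1-2/\sigma}.\tag{3.2}$$

Now let $l\ge l_0$ and $\bar F(s)=P[\Xi_0>s]\le C(1+s)^{-\sigma}$. Let $U$ be the positive or negative part of $\phi_0/A$, and $V$ that of $\phi_l'/A$. Then $P[U>s]\le Cg\bar F(s)$, and likewise for $V$. By Condition 2(c),
$$P[U>s,V>t]\le Cg^2P[\Xi_0>s,\Xi_l>t]\le Cg^2\big[\bar F(s)\bar F(t)+\min\{\alpha_l,\bar F(s\vee t)\}\big].$$
Therefore the absolute covariance of $I\{U>s\}$ and $I\{V>t\}$ is at most
$$\min\{\alpha_l,Cg^2\bar F(s)\bar F(t)\}+Cg^2\min\{\alpha_l,\bar F(s\vee t)\}.$$
Integrate over $s,t>0$ (Hoeffding's identity, used as in Rio, 2017, Chapter 1), applying $\min(x,y)\le x^{1-\tau}y^\tau$ to the first term. For every $\tau\in(1/\sigma,1)$ this gives
$$|\operatorname{cov}(\phi_0,\phi_l')|\le C_\tau\alpha_l^{1-\tau}g^{2\tau}+Cg^2\alpha_l^{1-2/\sigma}.\tag{3.3}$$

If $c>c^*$, choose $1/2<\tau<1-1/c$. Both series arising from (3.3) converge, and (iii) follows. So does (i), for all $b$ above some number smaller than $\kappa_0$.

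If $c\le c^*$, then $b>\kappa\ge\kappa_0$, and the terms (3.2) contribute $o(B^2)$ to (i). Moreover,
$$ng\sum_{l\le L}\alpha_l^{1-2/\sigma}\le Cng(1+L^{1-c+2c/\sigma})\ln n\le n^{2\max(\kappa_0,\kappa_2)+O(\delta)},\tag{3.4}$$
which handles the second term of (3.3). For the first term take $\tau=\max(1-1/c,\,1/\sigma+\delta)$. Its contribution is at most $Cng^{2\tau}L^{1-c(1-\tau)}\ln n$. If $\tau=1-1/c$, this is $n^{2\kappa_1+o(1)}$. Otherwise its exponent is
$$\frac{2+c/\sigma}{c+1}-\frac{2\theta}\sigma+O(\delta)=2\kappa_3-\frac\theta\sigma+O(\delta).$$
Thus (i) holds for small $\delta$.

*Large block sums.* Put
$$T=B/(2L),\qquad \Xi_i'=\Xi_iI\{\Xi_i>T\},\qquad Z_i=\Xi_i'I\{\mathbf X_i\in Q\},\qquad \mathcal R'=\sum_{i=1}^LZ_i.$$
Since $\mathcal R\le\mathcal R'+B/2$, the event $\mathcal R>B$ implies $\mathcal R'>B/2$ and $\mathcal R\le2\mathcal R'$. Let $\Pi$ be the sum of $Z_iZ_{i'}$ over $1\le i,i'\le L$ with $|i-i'|\ge l_0$. Then
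$$\mathcal R'^2\le2l_0\mathcal R'\max_iZ_i+\Pi,$$
so either $\mathcal R'\le4l_0\max_iZ_i$ or $\mathcal R'^2\le2\Pi$. Hence
$$\mathcal R^2I\{\mathcal R>B\}\le8\Pi+64l_0^2\sum_{i=1}^LZ_i^2I\{Z_i>B/(8l_0)\}.$$
The last sum has expectation at most $CLgB^{2-\sigma}$. For $l\ge l_0$ and $2<\nu\le\sigma$, Condition 2(c) and Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) give
$$EZ_0Z_l\le Cg^2E\Xi_0'\Xi_l'\le Cg^2\{(E\Xi'_0)^2+8\alpha_l^{1-2/\nu}\|\Xi'_0\|_\nu^2\}\le Cg^2\{T^{2-2\sigma}+\alpha_l^{1-2/\nu}T^{2-2\sigma/\nu}\}.$$
The left side of (ii), divided by $B^2$, is therefore at most a constant times
$$nB^{-\sigma}+ngL^{2\sigma-1}B^{-2\sigma}+ngB^{-2}T^{2-2\sigma/\nu}\sum_{l\le L}\alpha_l^{1-2/\nu}.\tag{3.5}$$
The first two terms have exponents $1-\sigma b$ and $2\sigma(\kappa_3-b)+O(\delta)$.

If $c\le c^*$, take $\nu=\sigma$. By (2.2) and (3.4), all three terms are polynomially small for $b>\kappa$.

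If $c>c^*$, take $\nu<\sigma$ with $c(1-2/\nu)>1$. The third term then has exponent
$$2(\kappa_0-b)-\Big(\frac{2\sigma}\nu-2\Big)\Big(b-\frac1{c+1}\Big)+O(\delta).$$
Since $\kappa_0>\kappa_3>1/(c+1)$ and $\kappa_0>1/\sigma$, all three exponents are negative at $b=\kappa_0$, $\delta=0$. They are continuous and decreasing in $b$, so a suitable $b_0<\kappa_0$ exists.

In both cases we may take $b_0>1/(c+1)$, which gives $L\le B$. □

PROOF OF LEMMA 2. We use the inequality of Dehling and Philipp (1982, Lemma 2.2). It states that random vectors $U,V$ in the unit ball of a Hilbert space, whose strong mixing coefficient is at most $\alpha$, satisfy
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\alpha.$$

Form the intersection along a binary tree of depth $r$, merging adjacent groups. At an internal node, let $A',A''$ be the two sets to be intersected. Put $U=1_{A'}/|A'|^{1/2}$ and $V=1_{A''}/|A''|^{1/2}$, with the value zero for an empty set. By the Cauchy–Schwarz inequality,
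$$\|EU\|^2\le\sum_zP[z\in A']\,EU(z)^2\le\pi,$$
and likewise for $V$. Thus $E\langle U,V\rangle\le\pi+10\alpha$.

By Markov's inequality, outside an event of the stated probability we have $\langle U,V\rangle<N^{-1/r}$ at every node. By induction, the intersections at height $i\ge1$ then have fewer than $N^{1-i/r}$ points. The one at height $r$ is empty. □

PROOF OF LEMMA 3. Fix $z$ and an interval $\mathcal I$ of indices. Rio's coupling lemma (Rio, 2017, Lemma 5.2), applied successively, provides independent variables $V_j^*$, distributed as $V_j(z)$, with $E|V_j(z)-V_j^*|\le4B\alpha$. Bernstein's and Markov's inequalities give, for an absolute constant $C_1$,
$$P\Big[\Big|\sum_{j\in\mathcal I}V_j(z)\Big|>C_1\{(|\mathcal I|w\ln n)^{1/2}+B\ln n\}\Big]\le2n^{-2}+4|\mathcal I|\alpha.\tag{3.6}$$

We now show that few blocks can be large at the same $z$, an idea that goes back to Hoffmann-Jørgensen (1974) for independent summands. Choose an integer $r\ge2A/\delta$ and put $R=2^r$. Choose an integer $F\ge4R^2$ with $F^{\epsilon/2}\ge R$, and let $i_*$ be the least integer with $F^{i_*}\ge J$. The nonempty sets $(kF^i,(k+1)F^i]\cap[1,J]$ are the nodes of height $i$ of a tree with at most $F$ children per node. A node of height $i$ is *large at $z$* if the absolute sum of $V_j(z)$ over it exceeds
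$$t_i=C_1\{(F^iw\ln n)^{1/2}+B\ln n\}.$$

For $i<i_*$ there are at most $2J/F^i$ nodes of height $i+1$. By (3.6) and Lemma 2, the probability that a given one has $R$ children large at a common $z$ is at most
$$F^RRn^{\delta/2}(2n^{-2}+14F^i\alpha).$$
Summing over all nodes gives at most $Cn^{-\delta/2}\ln n$.

Suppose that no node has this property. Let $M_i$ be the largest absolute sum, over all $z$, on an initial segment of a node of height $i$. An initial segment of a parent consists of complete children, at most $R-1$ of them large at $z$, and an initial segment of one more child. Hence
$$M_{i+1}\le Ft_i+RM_i,\qquad M_0\le B.$$
Since $F^{1/2}\ge2R$ and $R^{i_*}\le Rn^{\epsilon/2}$,
$$M_{i_*}\le F\sum_{i<i_*}R^{i_*-1-i}t_i+R^{i_*}B\le C\{(Jw\ln n)^{1/2}+n^{\epsilon/2}B\ln n\}.\qquad\square$$

PROOF OF THEOREM 1. Passing to the finite subfamily changes each sum by at most $n^{-2}\sum_{i\le n}(\Xi_i+E\Xi_i)$. This exceeds $1$ with probability $O(1/n)$, so we may assume $|\Lambda|\le n^A$.

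Apply Lemma 1 with some $b'\in(b_0,b)$ and $B=n^{b'}$. Split time into consecutive blocks of length $L$. There are $O(1/g)$ cubes of side $2Ah$ such that the cube of every $h$-local function lies in one of them. By Lemma 1(ii), outside an event of probability $Cn^{-\gamma}$, the sum $\mathcal R$ is at most $B$ for each of these cubes and each of the first $\lceil n/L\rceil$ blocks.

Let $U_j(\phi)$ be the sum of $\phi_i$ over block $j$, and let $\chi$ clip its argument to $[-AB,AB]$. Outside the exceptional event, $U_j=\chi(U_j)$, and an incomplete block contributes at most $AB+CLg\le CB$ to $\Sigma_k(\phi)$. Lemma 1(ii) also gives
$$\frac nL\,|EU_j-E\chi(U_j)|\le AB.$$

It remains to bound the partial sums of $V_j=\chi(U_j)-E\chi(U_j)$. Clipping does not increase the variance, so Lemma 1(i) gives
$$EV_j^2\le L(vg+2B^2/n).$$
The odd blocks are $\alpha_L$-separated, and so are the even blocks. At most $n'/L$ complete blocks occur, and $(n/L)\alpha_L\le n^{-\delta}$. Lemma 3 with $\epsilon<b-b'$, applied to each parity, completes the proof. □

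PROOF OF COROLLARY 1. Group $n$ into dyadic ranges, and for each range group $h$ into $O(\ln n)$ dyadic ranges. Within a group, the functions $\{\psi(y)-m(u)\}H\{(u-x)/h\}$ are local and have mean zero and variance $O(h^d)$. They form a polynomial family, since $H$ is Lipschitz and $h\ge1/n$. The probabilities in Theorem 1 are summable over the groups, and the Borel–Cantelli lemma gives the first assertion.

For the second, apply the same argument to $H\{(u-x)/h\}$ with $\psi=0$, for which $\sigma$ can be arbitrarily large. As $\sigma\to\infty$, the limits of $\kappa_2$ and $\kappa_3$ are at most $1/(c+1)$. The inequality $\theta<c/(c+1)$ implies that $1/(c+1)$, $\kappa_0$ and $\kappa_1$ are all smaller than $1-\theta$. We may therefore take $b<1-\theta$, and the centered sum is $o(nh^d)$. The expectations converge uniformly by continuity of $f$. □

## 4. RATES AND EXACT LIMITS FOR THE REGRESSION FUNCTION AND ITS DERIVATIVES

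### 4.1. *Main results*

**THEOREM 2.** *Let Conditions 1–4 hold. The following bounds hold almost surely, uniformly in $h\in\mathcal H_n$ and for all $|j|\le p$.*

(i) *If $c>c^*$, then*
$$\sup_{x\in D}|\widehat{D^jm}(x)-D^jm(x)|=O\Big\{\Big(\frac{\ln n}{nh^{d+2|j|}}\Big)^{1/2}+h^{p+1-|j|}\Big\}.$$

(ii) *If $c\le c^*$, then for every $\epsilon>0$,*
$$\sup_{x\in D}|\widehat{D^jm}(x)-D^jm(x)|=O\Big\{\frac{n^{\kappa+\epsilon}}{nh^{d+|j|}}+h^{p+1-|j|}\Big\}.$$

By uniformity, the theorem covers any data-driven bandwidth with $\ln\hat h_n/\ln n\to-a$ almost surely. The exact constant requires one more assumption.

**CONDITION 5.** The set $D$ has interior points, and $\varsigma^2(x)=\operatorname{var}(\xi_0\mid\mathbf X_0=x)$ is continuous and positive on a neighbourhood of $D$.

Put
$$\omega_j(x)=\Big\{\frac{\varsigma^2(x)}{f(x)}\int K_j^{*2}\Big\}^{1/2}.$$

**LEMMA 4.** *Let Conditions 2 and 4 hold with $c>c^*$. Let $\phi^1,\dots,\phi^N$, $N\asymp h^{-d}$, be $h$-local functions, bounded by a fixed constant, with $\operatorname{var}(\phi^z_0)=h^d$. For each $\epsilon\in(0,1)$,*
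$$P\big[\max_z|\Sigma_n(\phi^z)|>(1+\epsilon)(2nh^d\ln N)^{1/2}\big]\le n^{-\gamma}.$$
*If the functions have disjoint supports, then also*
$$P\big[\max_z\Sigma_n(\phi^z)<(1-\epsilon)(2nh^d\ln N)^{1/2}\big]\le n^{-\gamma}.$$

**THEOREM 3.** *Let Conditions 1–5 hold with $c>c^*$. For every $|j|\le p$ and either choice of sign,*
$$\sup_{h\in\mathcal H_n}\bigg|\Big(\frac{nh^d}{2\ln h^{-d}}\Big)^{1/2}\sup_{x\in D}\frac{\pm(S_n^{-1}\tau_n^*)_j}{\omega_j(x)}-1\bigg|\to0\quad\text{almost surely.}$$

For a bandwidth of optimal order, the bias can be included.

**COROLLARY 2.** Let the conditions of Theorem 3 hold with $a=1/(d+2p+2)$. Suppose that $D$ is the closure of its interior, that $m$ has continuous derivatives of order $p+1$ near $D$, and that $nh_n^{d+2p+2}/\ln n\to\lambda\in(0,\infty)$. Then, almost surely,
$$\lim_{n\to\infty}\ \sup_{x\in D}\frac{|\widehat{D^jm}(x)-D^jm(x)|}{h_n^{p+1-|j|}}=j!\,\sup_{x\in D}\Big\{|\mathcal B_j(x)|+\Big(\frac{2\theta}\lambda\Big)^{1/2}\omega_j(x)\Big\},$$
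where
$$\mathcal B_j(x)=\sum_{|k|=p+1}\frac{D^km(x)}{k!}\int u^kK_j^*(u)\,du.$$

### 4.2. *Proofs*

PROOF OF THEOREM 2. By Corollary 1, $S_n^{-1}$ eventually exists and is uniformly bounded. Taylor's formula gives $|m(\mathbf X_i)-\beta^T\mu(u_i)|\le Ch^{p+1}$ whenever $K(u_i)\ne0$, so (3.1) yields $r_n=O(h^{p+1})$. Bound $\tau_n^*$ by (3.1), taking $b<\kappa_0$ in case (i) and $b=\kappa+\epsilon$ in case (ii). Substitution in (2.1) gives the result. □

PROOF OF LEMMA 4. *Blocking.* Fix $b\in(b_0,\kappa_0)$ and a sufficiently small $\eta>0$. Put
$$J=\lfloor n^\eta\rfloor,\qquad \ell'=\lfloor n^{1-4\eta}\rfloor,\qquad \ell=\lfloor n/J\rfloor-\ell'.$$
Divide $\{1,\dots,n\}$ into $J$ blocks of length $\ell$, each followed by a gap of length between $\ell'$ and $2\ell'$. Let $W_{k,z}$ be the centered sum of $\phi^z_i$ over block $k$, divided by $(ng)^{1/2}$.

Apply Theorem 1 to each block and each gap. For small $\eta$, outside an event of probability $n^{-\gamma}$, all $|W_{k,z}|$ are at most $n^{-\eta/8}$, and the gaps together contribute $o\{(ng)^{1/2}\}$, uniformly in $z$.

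*Moments.* Choose $r$ with $\max(3,1/\kappa_0)<r<c+1$; this is possible because $c>2$ and $\kappa_0>1/(c+1)$. We use the following case of Rio (2017, Theorem 6.3). For a stationary centered sequence bounded by a constant, with $\sum_ll^{r-2}\alpha_l<\infty$, the $r$th absolute moment of a sum of $\ell$ terms is at most $C(s_\ell^r+\ell)$. Here $s_\ell^2$ is the sum of the absolute covariances of all pairs of terms. By Lemma 1(iii), for small $\eta$,
$$E|W_{k,z}|^r\le C\{(\ell/n)^{r/2}+n(ng)^{-r/2}\}\le Cn^{-r\eta/2}.\tag{4.1}$$

Let $\tilde W_{k,z}$ be $W_{k,z}I\{|W_{k,z}|\le n^{-\eta/8}\}$ rounded to a multiple of $n^{-2\eta}$. By (4.1), $E|W_{k,z}|^3\le Cn^{-3\eta/2}$, and therefore
$$E|\tilde W_{k,z}-W_{k,z}|\le Cn^{-5\eta/4},\qquad E|\tilde W_{k,z}-W_{k,z}|^2\le Cn^{-11\eta/8}.\tag{4.2}$$
Put $G_z=\sum_k(\tilde W_{k,z}-E\tilde W_{k,z})$. Outside the exceptional event,
$$G_z=(ng)^{-1/2}\Sigma_n(\phi^z)+o(1)$$
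uniformly in $z$. Lemma 1(iii), (4.1) and (4.2) give
$$J\operatorname{cov}(\tilde W_{1,z},\tilde W_{1,z'})=I\{z=z'\}+O(n^{-\gamma})\tag{4.3}$$
if $z=z'$ or the two supports are disjoint. In the latter case we have used that the covariance at lag zero is $O(g^2)$.

*Comparison with independent blocks.* Define $G_z^*$ like $G_z$, from independent copies of the blocks. Each pair $(\tilde W_{k,z},\tilde W_{k,z'})$ takes $O(n^{4\eta})$ values. Its joint law with the preceding pairs is thus within $Cn^{4\eta}\alpha_{\ell'}$, in total variation, of the product law. By induction, the laws of $(G_z,G_{z'})$ and $(G_z^*,G_{z'}^*)$ differ by at most
$$CJn^{4\eta}\alpha_{\ell'}\le n^{-2},\tag{4.4}$$
since $c>2$ and $\eta$ is small.

A centered variable $Z$ with $|Z|\le\rho\le1$ satisfies $\ln Ee^Z=\frac12EZ^2\{1+O(\rho)\}$. Hence, by (4.3), for $t,t'=O\{(\ln n)^{1/2}\}$,
$$E\exp(tG_z^*+t'G_{z'}^*)=\exp\{(t^2+t'^2)/2\}\{1+O(n^{-\gamma})\}.\tag{4.5}$$
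This holds if $t'=0$, or if $z\ne z'$ and the supports are disjoint. Chernoff's bound and (4.4) give
$$P[|G_z|>(1+\epsilon)(2\ln N)^{1/2}]\le3N^{-(1+\epsilon)^2}+n^{-2}.$$
Summing over $z$ proves the first assertion, since $\epsilon$ is arbitrary.

*Lower bound.* We use the standard truncated second moment method. Put $t=(1-\epsilon)(2\ln N)^{1/2}$ and
$$\Gamma(y)=e^{ty-t^2/2}I\{|y-t|\le\epsilon t\}.$$
Then $0\le\Gamma\le N^{(1-\epsilon)^2(1+2\epsilon)}\le N^{1-\epsilon^2}$. By (4.5), the expectation removed by the indicator is at most
$$\sum_\pm E\exp\{tG_z^*-t^2/2\pm\epsilon t(G_z^*-t)-\epsilon^2t^2\}\le3e^{-\epsilon^2t^2/2}.$$
Consequently
$$E\Gamma(G_z^*)=1+O(n^{-\gamma}),\qquad E\Gamma(G_z^*)\Gamma(G_{z'}^*)\le1+O(n^{-\gamma})\quad(z\ne z').$$
By (4.4) the same estimates hold without stars, since $N^2n^{-2}=O(n^{-\gamma})$.

For $Z=N^{-1}\sum_z\Gamma(G_z)$, the diagonal terms contribute $O(N^{-\epsilon^2})$ to $EZ^2$. Thus
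$$P[Z=0]\le E(Z-1)^2=O(n^{-\gamma}).$$
If $Z>0$, some $G_z$ is at least $(1-\epsilon)^2(2\ln N)^{1/2}$. This proves the second assertion. □

PROOF OF THEOREM 3. Put
$$\phi_{x,h}(u,y)=\{\psi(y)-m(u)\}K_j^*\{(u-x)/h\},\qquad s(x)=f(x)\omega_j(x).$$
This function has mean zero and variance $h^d\{s^2(x)+o(1)\}$. By Corollary 1,
$$(S_n^{-1}\tau_n^*)_j=\frac{\Sigma_n(\phi_{x,h})}{nh^df(x)}+o\Big\{\Big(\frac{\ln n}{nh^d}\Big)^{1/2}\Big\}$$
uniformly. It therefore suffices to study $\Sigma_n(\phi_{x,h})/s(x)$. We discretize as in Einmahl and Mason (2000).

Fix a small $\rho>0$ and a large $T$. Put $\Delta=\rho^{1/2}+T^{1-\sigma/2}$ and $n_k=\lceil(1+\rho)^k\rceil$. For $n_k\le n<n_{k+1}$ and $h\in\mathcal H_n$, let $h'$ be the integer power of $1+\rho$ with $h'\le h<(1+\rho)h'$. Only $O(k)$ values of $h'$ occur.

Let $D(h')$ be a maximal $\rho h'$-separated subset of $D$. Its size is of order $h'^{-d}$. Let $x'$ be a point of $D(h')$ nearest to $x$, and put $\phi'=\phi_{x',h'}I\{|\psi(y)|\le T\}$. The Lipschitz property of $K_j^*$ and Conditions 2(a) and 2(b) show that $\phi_{x,h}-\phi'$ has second moment at most $C(\rho^2+T^{2-\sigma})h^d$. Write
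$$\Sigma_n(\phi_{x,h})-\Sigma_{n_k}(\phi')=(\Sigma_n-\Sigma_{n_k})(\phi_{x,h})+\Sigma_{n_k}(\phi_{x,h}-\phi').$$
The first term has at most $2\rho n_k$ summands. For each $h'$, both terms are indexed by polynomial families, with a constant $A$ independent of $\rho$ and $T$. Theorem 1 with $b<\kappa_0$, stationarity and the Borel–Cantelli lemma give, eventually and uniformly,
$$|\Sigma_n(\phi_{x,h})-\Sigma_{n_k}(\phi')|\le C\Delta(nh^d\ln n)^{1/2},\tag{4.6}$$
where $C$ does not depend on $\rho$ or $T$.

The functions $\phi'$ are bounded and have standard deviation $h^{d/2}s(x)\{1+O(\Delta)+o(1)\}$. Rescale them to have variance $h'^d$. Apply the first part of Lemma 4 on $D(h')$. Apply the second part, with either sign, on a subset of $D(h')$ of size of order $h'^{-d}$ for which the supports are disjoint.

The exceptional probabilities are $O(kn_k^{-\gamma})$, which is summable, and $\ln N\sim\ln h^{-d}$. Together with (4.6), this shows that the upper limit of the expression in the theorem is at most $C(\Delta+\epsilon)$ almost surely. Let $\rho,\epsilon\to0$ and $T\to\infty$ along sequences. □

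PROOF OF COROLLARY 2. Taylor's formula and (3.1) give
$$(S_n^{-1}r_n)_j=h_n^{p+1}\{\mathcal B_j(x)+o(1)\}$$
uniformly. Also
$$\{2\ln h_n^{-d}/(nh_n^d)\}^{1/2}\sim h_n^{p+1}(2\theta/\lambda)^{1/2}.$$
The upper bound follows from (2.1) and Theorem 3. For the lower bound, apply Theorem 3 on small closed balls in $D$ that approach a maximizer of $|\mathcal B_j|+(2\theta/\lambda)^{1/2}\omega_j$, choosing the sign of $\mathcal B_j$ at that maximizer. □

## 5. SHARPNESS OF THE EXPONENTS

### 5.1. *Main result*

**THEOREM 4.** *Let Conditions 1 and 4 hold with $\sigma>2$ and $0<c<c^*$. Let $D$ be compact with interior points, and fix $h_n\in\mathcal H_n$ and $\epsilon>0$. There is a stationary process, with $\psi(y)=y$ and $m\equiv0$, that satisfies Conditions 2 and 3 and for which*
$$\limsup_{n\to\infty}P\Big[\sup_{x\in D}|\widehat{D^jm}(x)|\ge\frac{n^{\kappa-\epsilon}}{nh_n^{d+|j|}}\Big]\ge\frac3{16}$$
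*for every $|j|\le p$. Moreover, $f$ is bounded, positive and uniformly continuous on $R^d$, and the conditional density bound in Condition 2(c) holds for the distinct coordinates at every lag $l\ge1$.*

**REMARK 2.** The last sentence means that the examples satisfy Masry's original density assumptions. Their bias is zero and $\kappa>\kappa_0$, so the rate $(\ln n/nh^d)^{1/2}$ for the stochastic error fails even in probability. The exponent $\kappa$ in Theorem 2(ii) cannot be lowered. Since the class of processes grows as $c$ decreases, the failure extends to $c\le\theta/(1-\theta)$.

### 5.2. *Proof*

PROOF OF THEOREM 4. We insert rare long episodes into an independent sequence. Long excursions are a familiar source of counterexamples under mixing (see Doukhan *et al.*, 1994). The point here is to keep the conditional densities bounded. We use Model $i$, for an index $i\in\{1,2,3\}$ with $\kappa_i=\kappa$.

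*Step 1: parameters.* Fix a small $\delta>0$ and a rapidly increasing sequence $n_k$. At level $k$ write $n=n_k$ and put
$$\eta_k=h_n/\ln n,\qquad g_k=\eta_k^d,\qquad \rho_k=dL_k\pi_k.$$
The other parameters are as follows.

| | Model 1 | Model 2 | Model 3 |
|---|---|---|---|
| $L_k$ | $\lceil n^{2\theta/c}\rceil$ | $\lceil n^{(1-2\delta)/(c+1)}\rceil$ | as in Model 2 |
| $\pi_k$ | $n^{-2\theta-\delta}/(dL_k)$ | $n^{\delta-1}$ | $n^{\delta-1}$ |
| $q_k$ | $1$ | $g_k^{1/2}$ | $1$ |
| $w_k$ | $0$ | $0$ | $(n^\delta\rho_k/g_k)^{1/2}$ |
| $T_k$ | $1$ | $(n^\delta\rho_k)^{-1/\sigma}$ | $(n^\delta w_k)^{-1/\sigma}$ |

In Model 1, $\kappa_1\ge\kappa_3>1/(c+1)$ forces $c>1$ and $\theta<c/\{2(c+1)\}$. In Model 2, $\kappa_2>\kappa_0>1/\sigma$ forces $\theta/2<1/(c+1)$. In Model 3, $w_k$ is polynomially small because $\theta<c/(c+1)$. For small $\delta$, all three models therefore satisfy
$$n_k\pi_k\to\infty,\qquad q_kL_k\to\infty,\qquad L_k=o(n_k).$$
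By thinning $n_k$ we may assume that $L_k$ increases, $\eta_k<1$, $\sum_k(\rho_k+w_k)\le1/4$, and
$$\sum_k\rho_kL_k^c<\infty,\qquad \sum_k(\rho_k+w_k)T_k^\sigma<\infty.\tag{5.1}$$
We may also assume $\sum_k\rho_k/g_k^2<\infty$ in Model 1. In Model 3 we may assume that $\sum_k\rho_k/(g_kw_k^2)<\infty$, that $\rho_k\le w_k^2$, and that the $T_k$ are distinct and exceed $1$. Put $T_0=1$, $\rho_0=0$ and $w_0=1-\sum_{k\ge1}w_k$.

*Step 2: the process.* All the following ingredients are independent. Each time $t$ carries a standard normal variable $G_t$, a symmetric sign $s_t$, and a height $\Upsilon_t$, equal to $T_k$ with probability $w_k$, $k\ge0$.

Each pair $e=(k,t)$, $k\ge1$, is an *episode* of level $k$, *present* with probability $\pi_k$. It covers the times $t+1,\dots,t+dL_k$, divided into $L_k$ *runs* of $d$ consecutive times. Each run is *active* with probability $q_k$. The episode carries symmetric signs $s_{e,1},\dots,s_{e,d}$ and a center $\Theta_e\in R^d$. In Model 1 the center is a fixed interior point of $D$. In Models 2 and 3 it is $N\{0,(1-\eta_k^2)I_d\}$.

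Almost surely, each time is covered by finitely many present episodes. It is *governed* by the one of highest level, ties going to the latest start. If $t$ is not covered, set $X_t=G_t$ and $Y_t=s_t\Upsilon_t$. If $t$ is governed by an episode $e$ of level $k$ and is the $r$th time of its run, set
$$Y_t=s_{e,r}T_k,\qquad X_t=\begin{cases}\Theta_{e,r}+\eta_kG_t&\text{if the run is active,}\\ G_t&\text{otherwise.}\end{cases}$$

The process is stationary. By (5.1), $E|Y_0|^\sigma<\infty$, and by symmetry of the signs, $m\equiv0$. If the episodes covering both $0$ and $l$ are deleted, the past up to $0$ and the future from $l$ become independent. The probability that such an episode is present is at most
$$\sum_{k:\,dL_k>l}\rho_k\le Cl^{-c}.$$
Hence $\alpha(l)=O(l^{-c})$.

*Step 3: densities.* Fix $l\ge1$ and let $\mathcal T=\{1,\dots,d\}\cup\{l+1,\dots,l+d\}$. At most $2d^2L_k$ episodes of level $k$ meet $\mathcal T$. With probability at least $1/2$, no present episode covers $d$ or $d+l$. Write $k(e)$ for the level of $e$.

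In Model 1, given the presence indicators, the variables $X_t$, $t\in\mathcal T$, are independent and normal. Their joint density is at most
$$1+\sum_eI\{e\text{ is present and meets }\mathcal T\}\,g_{k(e)}^{-2}.$$
The expectation of this bound is at most $1+C\sum_k\rho_k/g_k^2<\infty$. Each of the four values of $(Y_d,Y_{d+l})$ has probability at least $1/8$, so the conditional density is bounded uniformly in $l$. The same argument with $\mathcal T=\{1,\dots,d\}$ gives Condition 2(b). It also represents $f$ as a uniformly convergent mixture of normal densities, so $f$ has the required properties.

In Models 2 and 3, condition on the presence indicators, activity indicators, signs and heights. These determine all the $Y_t$. Any $d$ consecutive $X_t$ are then independent and standard normal, which gives Condition 2(b) and the properties of $f$.

The variables $X_t$, $t\in\mathcal T$, are conditionally independent except for at most $d$ disjoint pairs. Each such pair shares a coordinate $\Theta_{e,r}$, and we say that $e$ *links* it. A linked pair has unit variances and correlation $1-\eta_{k(e)}^2$, so its density is at most $1/\eta_{k(e)}$. The joint conditional density is thus at most
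$$Z=1+\sum_eI\{e\text{ links a pair}\}\,g_{k(e)}^{-1}.$$
It suffices to bound $E(Z\mid Y_d,Y_{d+l})$.

In Model 2, the activity indicators are independent of the presence indicators and of all the $Y_t$. At most $2d$ episodes govern times in $\mathcal T$. A link requires two distinct active runs, so each such episode creates one with conditional probability at most $dq_{k(e)}^2=dg_{k(e)}$. Therefore $E(Z\mid Y_d,Y_{d+l})\le1+2d^2$.

In Model 3, each value $(\pm T_i,\pm T_{i'})$ of $(Y_d,Y_{d+l})$ has probability at least $w_iw_{i'}/8$. Let $E_i(t)$ be the event that $\Upsilon_t=T_i$ or that a present episode of level $i$ covers $t$. It contains the event $|Y_t|=T_i$, and
$$P[E_i(t)]\le2w_i,\qquad P[E_i(d)\cap E_{i'}(d+l)]\le4w_iw_{i'}.$$
For $i\ne i'$ the second bound follows from independence. For $i=i'$ the probability is at most $w_i^2+2\rho_i\le3w_i^2$.

Let $e$ have level $k$. Its presence is independent of the events $E_i(t)$ with $i\ne k$. Discarding any requirement whose index equals $k$, we obtain
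$$P[e\text{ is present},\ |Y_d|=T_i,\ |Y_{d+l}|=T_{i'}]\le4\pi_kw_iw_{i'}/w_k^2.$$
Summing over the episodes that meet $\mathcal T$ gives
$$E(Z\mid Y_d,Y_{d+l})\le1+C\sum_k\frac{\rho_k}{g_kw_k^2}<\infty.$$
This verifies Conditions 2 and 3 in all three models.

*Step 4: the error.* Take $n=n_k$ and $h=h_n$. The assertions in this step hold with probability tending to one.

Call a present episode $(k,t)$, $1\le t\le n-dL_k$, *clean* if it meets no other present episode of level at least $k$. Given its presence, it fails to be clean with probability at most $2\sum_{i\ge k}\rho_i\to0$. There are therefore at least $n\pi_k/2$ clean episodes.

In Model 1, let $\mathcal E$ be the set of all clean episodes. In Models 2 and 3, let $\mathcal E$ consist of the first clean episode whose center lies in a fixed closed ball inside the interior of $D$. One exists because $n\pi_k\to\infty$. Let $\Theta$ be the common center of the members of $\mathcal E$. Since $\int u^jK_j^*(u)\,du=1$, we can choose $u^0$ with $K_j^*(u^0)\ne0$. Put $x=\Theta-hu^0\in D$.

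By Corollary 1,
$$(\hat\beta_n)_j=\frac1{nh^d}\sum_{i=1}^n\Omega_i\xi_i,\qquad \Omega_i=\{S_n^{-1}\mu(u_i)\}_jK(u_i)=\frac{K_j^*(u_i)}{f(x)}+o(1),$$
uniformly in $i$. Neither $x$ nor the weights $\Omega_i$ depend on the signs.

Each run of $e\in\mathcal E$ supplies one observation $(\mathbf X_i,\xi_i)$ with $\xi_i=s_{e,d}T_k$. Since $\max_{1\le t\le n+d}|G_t|=o(\ln n)$, all active runs have $u_i=u^0+o(1)$. There are $q_kL_k\{1+o(1)\}$ of them in each member of $\mathcal E$. Inactive runs occur only in Model 2. The expected number of them with $\Omega_i\neq0$ is $O(L_kh^d)=o(q_kL_k)$, so their contribution is negligible.

The coefficient of $s_{e,d}$ in $nh^d(\hat\beta_n)_j$ therefore has absolute value at least $C^{-1}q_kL_kT_k$ for each $e\in\mathcal E$. Given all ingredients other than the signs, $nh^d(\hat\beta_n)_j$ is a linear combination of independent symmetric signs. Its standard deviation is at least
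$$C^{-1}|\mathcal E|^{1/2}q_kL_kT_k\ge n^{\kappa-O(\delta)}.$$
Indeed, the table gives the exponent $\kappa_1$ for $(n\pi_k)^{1/2}L_k$ in Model 1, $\kappa_2$ for $q_kL_kT_k$ in Model 2, and $\kappa_3$ for $L_kT_k$ in Model 3, each up to $O(\delta)$.

The fourth moment of such a combination is at most three times its squared variance. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$. Taking $\delta$ small in terms of $\epsilon$ completes the proof. □
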